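# The Round Complexity of Federated Learning with Device Sampling and Data Offloading in Cooperative Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative federated learning (FedL), a server trains with a sampled set of devices, and devices may offload data to neighbors they trust. We determine, for every network, how much such cooperation can speed up training. To each placement of data on $S$ sampled devices we attach a number $\sigma\in[0,1]$, computed by a semidefinite program. For smooth losses with a large condition number $\kappa$, the optimal number of communication rounds is $\sigma\sqrt{\kappa}\log(1/\varepsilon)$, up to a factor $O(\sqrt{\log S})$ and a doubly logarithmic additive term. The lower bound holds for all randomized algorithms with gradient and proximal oracles. The upper bound needs only $O(1/\sigma^2)$ random datapoints per local update. We then solve the joint sampling and offloading problem: we find a placement whose $\sigma$ is within a constant factor of optimal, while exceeding the resource budgets by a logarithmic factor that is NP-hard to avoid. As consequences, $r$-fold replication saves a factor $\Theta(\sqrt r)$ in rounds at best, random trust graphs attain this saving, and short-range proximity graphs save only a constant factor.

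## I. Introduction

Vehicles, phones and sensors produce data that is costly to upload and often too sensitive to give to a server. Federated learning (FedL) [2] trains on such data by alternating local computation with global aggregation. Each aggregation occupies the uplink of every participating device, so the number of rounds is a main cost of training. With disjoint and unrelated local datasets, local computation cannot reduce this cost in the worst case: $\Theta(\sqrt\kappa\log(1/\varepsilon))$ rounds are needed at condition number $\kappa$ [3].

Edge networks have a second resource, namely device-to-device (D2D) links between devices that trust each other. Wang, Morabito, Hosseinalipour, Chiang and Brinton [1] proposed to choose the sampled devices and the D2D data offloading jointly. They identified two obstacles. First, it is unclear how the attainable loss depends on the placement of the data. Second, choosing the placement is a hard integer program. They addressed the first with an approximation to a convergence upper bound and the second with a graph convolutional network. Neither step comes with an optimality guarantee.

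We resolve both obstacles for smooth convex losses, in the minimax sense and up to logarithmic factors. One computable parameter of the placement governs the best loss that any algorithm can guarantee after a given number of rounds. This parameter can be approximately minimized under sampling, processing and transmission budgets.

### A. Related Work

**Communication efficiency in federated learning.** Suppose the local Hessians differ from the global one by $\delta$, and the loss is $\mu$-strongly convex. The optimal number of rounds is then of order $\sqrt{\delta/\mu}\log(1/\varepsilon)$. The lower bound is due to Arjevani and Shamir [3], and matching accelerations of DANE [6] are given in [7], [8]. Offloading reduces $\delta$, so these results apply to it. However, for $r$-fold replication they certify a speedup of only $r^{1/4}$, whereas we obtain $r^{1/2}$. Our oracle model follows [4], [5], with the difference that devices hold arbitrary overlapping datasets.

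**Data sharing in federated learning.** The closest result is by Lee, Lin, Ma and Yang [9]. They show that $\tilde\Theta(\sqrt{\kappa/m})$ rounds are optimal for a class of first-order methods when each machine receives $m$ uniform samples of the *entire* dataset. Statistical preconditioning [10] and global data pools [11], [12] also use globally representative samples. A trust graph forbids such samples, since each device sees only its own neighborhood. To our knowledge, no earlier work gives matching bounds for a general placement or trust graph.

**Techniques.** Our algorithm combines the drift correction of [6] with proximal acceleration [14], [8]. A doubly logarithmic warm-up like ours appears in [15], and we analyze random batches by stability, as in [16], [17]. Our lower bound uses Nesterov's chain [18] and random rotations [4]. Its new ingredient is a chain link that no single device can cross, built from the dual of our semidefinite program. That program resembles the fastest mixing Markov chain problem [13], and its rounding follows the idea of spectral sparsification [19].

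### B. Motivating Toy Example

Consider $N$ vehicles with equally large datasets. Each trusts about $\Delta$ others, where $\log N\ll\Delta\ll N$. In the first network, the vehicles are spread along a road and trust the nearest ones. In the second, trust links are random. The two networks have about the same number of links and can move the same amount of data.

On the road, no vehicle ever holds data from both the first and the last third. Those two groups can be reconciled only through the server, and order $\sqrt\kappa\log(1/\varepsilon)$ rounds remain necessary.

In the random network, each vehicle averages $\Delta$ unrelated datasets. Curvatures then differ across vehicles by a relative amount $\Delta^{-1/2}$, which suggests a speedup of $\Delta^{1/4}$. The true speedup is $\Delta^{1/2}$, and it requires only a constant number of offloaded datapoints per link and round on average.

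### C. Outline and Summary of Contributions

- We define the *separation* $\sigma$ of a placement and formulate joint sampling and offloading as its minimization (Sec. II).
- We give an algorithm whose round complexity is proportional to $\sigma$, and a lower bound that matches it within $O(\sqrt{\log S})$ for every placement (Sec. III).
- We give a bicriteria approximation algorithm for joint sampling and offloading (Sec. IV).
- We remove the factor $\sqrt{\log S}$ for optimal replication, random trust graphs and proximity graphs (Sec. V).

## II. System and Optimization Model

We describe the devices and network (Sec. II-A), the learning model (Sec. II-B) and the design problem (Sec. II-C). Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A. Edge Device and Network Topology Model

There are $N$ devices and $n\ge N$ datapoints, each owned by one device. The server samples a set $\mathcal S$ of $S$ devices. A *placement* gives each $j\in\mathcal S$ a set $\mathcal D_j\subseteq[n]$, with $\bigcup_j\mathcal D_j=[n]$. The sets may overlap. We write $i\sim j$ if $i\in\mathcal D_j$.

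As in [1], data moves a single hop along a trust graph $G$. A placement is *admissible* if $i\sim j$ only when $j$ owns $i$ or is trusted by its owner. The *full placement* for $(G,\mathcal S)$ contains all such pairs.

We write $\operatorname{avg}_i$ for the mean over $i\in[n]$, and $\operatorname{rms}_i$ for the root mean square.

### B. Distributed Machine Learning Model

Datapoint $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and the global loss is $F=\operatorname{avg}_if_i$.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, where $\mu\ge0$. The function $F$ has a minimizer $x^\star$ with $\|x^\star\|\le D$.

We put $F^\star=F(x^\star)$ and $\kappa=L/\mu$. No similarity between the losses is assumed.

In one *round*, each sampled device $j$ receives the whole history of earlier rounds, makes at most $K$ adaptive oracle calls, and reports all the answers. A call returns one of the following:

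- $f_i(x)$ and $\nabla f_i(x)$, for a chosen $x$ and $i\in\mathcal D_j$;
- the minimizer of $\sum_{i\in\mathcal D_j}\alpha_if_i(x)+\frac12\|x-y\|^2$, for a chosen $y$ and weights $\alpha_i\ge0$.

Queries and the final output $\hat x$ may be arbitrary randomized functions of the available information. In particular, we impose no linear-span condition and no bound on the norm of queries.

For $\mu>0$, let $R^\star(\varepsilon)$ be the least number of rounds that guarantees $\mathbb EF(\hat x)-F^\star\le\varepsilon\mu D^2$ in every dimension. Here $K$ may be arbitrarily large but may not depend on $d$.

### C. Joint Sampling and Offloading Optimization

An *allocation* is a nonnegative $n\times S$ matrix $W$ with unit row sums, supported on the pairs $i\sim j$. It splits each datapoint among the devices that store it. For any matrix $W$ with $n$ rows, put
$$b_j=\operatorname{avg}_iW_{ij},\qquad \operatorname{Cov}(W)=\tfrac1nW^\top W-bb^\top .$$

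**Definition 1 (Separation of a placement).**
$$\sigma^2=\min\Big\{\sum_jt_j:\ W\text{ an allocation},\ \operatorname{Cov}(W)\preceq\operatorname{diag}(t)\Big\}.\tag{1}$$

By a Schur complement, (1) is a semidefinite program. Its constraint says that for all vectors $z_j$,
$$\operatorname{avg}_i\Big\|\sum_j(W_{ij}-b_j)z_j\Big\|^2\le\sum_jt_j\|z_j\|^2.\tag{2}$$
Taking $t=b$ shows that $\sigma\le1$. We have $\sigma=0$ exactly when one device stores everything, and we exclude this case.

Let $X_j$ indicate $j\in\mathcal S$, and let $X_{ij}$ indicate $i\sim j$. The design problem is
$$(\mathcal P):\quad\min\ \sigma\quad\text{s.t.}\quad\sum_j\Big(c_{hj}X_j+\sum_ic_{hij}X_{ij}\Big)\le1,\quad h=1,\dots,H.$$
The minimum is over admissible placements in which no device stores more than half of the data. The coefficients are arbitrary nonnegative numbers. They can express a sampling budget, processing capacities, transmit budgets and total energy, which are the resources considered in [1].

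**Solution overview:** Sec. III shows that $\sigma$ is the correct objective. Sec. IV shows how to minimize it.

## III. Determining the Value of Offloading

### A. Definitions and Duality

**Definition 2 (Certificate).** A *certificate* consists of Euclidean vectors $\xi_i$ for $i\in[n]$ and $z_j$ for $j\in\mathcal S$, with
$$\operatorname{avg}_i\xi_i=0,\qquad \operatorname{avg}_i\|\xi_i\|^2\le1,\qquad \|z_j\|\le1.$$
Its *value* is $\tau=\operatorname{avg}_i\min_{j\sim i}\langle\xi_i,z_j\rangle$.

Informally, a certificate exhibits for each device a direction in which all of its data is biased.

**Proposition 1 (Dual form of the separation).**

(a) The largest value of a certificate is $\sigma$.

(b) Let $\hat W\ge0$ have $n$ rows, with columns labeled by sampled devices, repetitions allowed. Suppose it is supported on pairs $i\sim j$, has row sums at least $1/2$, and satisfies $\operatorname{Cov}(\hat W)\preceq\operatorname{diag}(t)$. Then $\sigma^2\le16\sum_jt_j$.

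*Proof.* See Appendix A. ∎

### B. Upper Bound on Convergence

Fix an optimal $(W,t)$ in (1) and ignore devices with $b_j=0$. Put $q_j=t_j+\sigma^2b_j$. Let $P_j$ be the distribution on $\mathcal D_j$ given by $P_j(i)=W_{ij}/(nb_j)$.

**Algorithm 1.** Start with $x^0=v^0=0$, $A_0=1/L$ and $B_0=1$. Iteration $k$ takes two rounds.

1. Set $a=\sqrt{A_kB_k/(8\sigma^2L)}$, $A_{k+1}=A_k+a$ and $B_{k+1}=B_k+\mu a$. Set
$$\beta=A_k/A_{k+1},\qquad y=\beta x^k+(1-\beta)v^k,\qquad\lambda_j=4Lq_j/\beta.$$
2. In the first round, aggregate $\nabla F(x^k)$.
3. In the second round, device $j$ computes
$$x_j=\arg\min_x\ b_j\,\mathbb E_{i\sim\hat P_j}\big[f_i(x)+\langle\nabla F(x^k)-\nabla f_i(x^k),x\rangle\big]+\frac{\lambda_j}2\|x-y\|^2 .$$
In *exact mode*, $\hat P_j=P_j$. In *batch mode*, $\hat P_j$ is the empirical distribution of $m=\lceil3/\sigma^2\rceil$ fresh independent draws from $P_j$.
4. The server sets
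$$x^{k+1}=\sum_jb_jx_j,\qquad\Gamma=\sum_j\lambda_j(y-x_j),\qquad v^{k+1}=\frac{B_kv^k+\mu a\,x^{k+1}-a\Gamma}{B_{k+1}}.$$

**Theorem 1 (Upper bound for every placement).** Let $k_0=\lceil\log_2\log_2(2/\sigma^2)\rceil$. In both modes, for $k\ge k_0$,
$$\mathbb EF(x^k)-F^\star\le\frac{72\,\sigma^2LD^2}{(k-k_0+2)^2}.$$
If $\mu>0$ and $\varepsilon\le1/2$, then $k_0+O\big((1+\sigma\sqrt\kappa)\log(1/\varepsilon)\big)$ iterations give expected error at most $\varepsilon\mu D^2$.

*Proof.* See Appendix B. ∎

Offloading therefore replaces the smoothness constant $L$ by $\sigma^2L$. The proof compares devices through the datapoints they share, instead of through their Hessians. By (2), the models trained on a typical datapoint average to nearly the global model, even when the individual models are far apart.

### C. Lower Bound on Convergence

**Theorem 2 (Lower bound for every placement).** Let $\Lambda=C\sqrt{\log(2S)}/\sigma$. Fix $R,K\ge1$, and let $d$ be sufficiently large. For every $R$-round algorithm there are losses satisfying Assumption 1 such that, with probability at least $1/2$,
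$$F(\hat x)-F^\star\ \ge\ \begin{cases}\dfrac{c\,LD^2}{\Lambda^2R^2}&\text{if }\mu=0,\\[3mm] c\,\mu D^2\exp\!\big(-C\Lambda R/\sqrt\kappa\big)&\text{if }\mu>0\text{ and }\kappa\ge C\Lambda^2.\end{cases}$$

*Proof.* See Appendix C. ∎

The classical construction gives alternate links of a chain to two devices. It fails under overlap, because a device that stores both kinds of link can traverse the whole chain in one round. We replace each link by a directed network in which every datapoint permits movement in its own direction. The directions average to forward motion, while those available to any one device cannot cross a certain hyperplane.

Theorems 1 and 2 together give the main result.

**Corollary 1 (Round complexity of cooperative FedL).** For every placement, every $\kappa\ge C\log(2S)/\sigma^2$ and every $\varepsilon\le c$,
$$\frac{c\,\sigma\sqrt\kappa}{\sqrt{\log(2S)}}\log\frac1\varepsilon\ \le\ R^\star(\varepsilon)\ \le\ C\sigma\sqrt\kappa\log\frac1\varepsilon+2k_0 .$$

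Apply this to the full placement for $(G,\mathcal S)$. Every single-hop offloading rule, whether fixed, random or adapted to earlier rounds, gives a device access to a subset of its full dataset. The lower bound therefore holds for all such rules, however much data they move.

Conversely, if the owners supply the gradients in step 2, batch mode offloads at most $\lceil3/\sigma^2\rceil$ datapoints to each sampled device per iteration. This small amount is thus nearly as effective as unlimited offloading.

## IV. Near-Optimal Device Sampling with D2D Offloading

### A. Rationale and Overview of the Approach

Relaxing the indicators in $(\mathcal P)$ is not enough. A fractional solution could spread a tiny share of every datapoint over every device and report zero separation. We prevent this by charging each fractional decision for the variance that rounding it will cause.

### B. Relaxation and Rounding Procedure

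An *option* $\alpha=(j,t_\alpha)$ is a device together with a value $t_\alpha\in\{1,\frac12,\dots,2^{-\lceil2\log_2N\rceil}\}$. The variables are $y_\alpha$ for sampling, $y_{i\alpha}$ for storage and $W_{i\alpha}$ for allocation. We fix $y_{i\alpha}=0$ if $(i,j)$ is inadmissible or some $c_{hij}>1$.

Let $\bar W_\alpha\in\mathbb R^n$ be column $\alpha$ of $W$ with its mean subtracted. With the convention $0/0=0$, put
$$\zeta_{i\alpha}=\frac{W_{i\alpha}^2}{nt_\alpha y_{i\alpha}},\qquad c_{h\alpha}(y)=c_{hj}y_\alpha+\sum_ic_{hij}y_{i\alpha}.$$
We minimize $\sum_\alpha t_\alpha y_\alpha$ subject to
$$0\le y_{i\alpha}\le y_\alpha\le1,\qquad0\le W_{i\alpha}\le\min\{1,\sqrt{2nt_\alpha}\}\,y_{i\alpha},\qquad\sum_\alpha W_{i\alpha}=1,\tag{3}$$
$$\sum_\alpha\frac{\bar W_\alpha\bar W_\alpha^\top}{nt_\alpha y_\alpha}\preceq I,\tag{4}$$
$$\sum_i\zeta_{i\alpha}\le2y_\alpha,\qquad\sum_\alpha\zeta_{i\alpha}\le4,\tag{5}$$
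$$c_{h\alpha}(y)\le y_\alpha,\qquad\sum_\alpha c_{h\alpha}(y)\le1.\tag{6}$$
By Schur complements, this is a semidefinite program of polynomial size.

**Algorithm 2.**

1. Solve (3)–(6), and make $\ell=\lceil C\log(2nH)\rceil$ copies of every option.
2. Open each copy of $\alpha$ independently with probability $y_\alpha$.
3. Give each open copy each datapoint $i$ independently with probability $y_{i\alpha}/y_\alpha$.
4. Sample every device that has an open copy, and store on it all datapoints given to its copies.

**Theorem 3 (Approximation guarantee).** Suppose $(\mathcal P)$ is feasible with optimum $\sigma^\star$. With probability at least $1/2$, Algorithm 2 returns an admissible placement that has $\sigma\le C\sigma^\star$ and uses at most $O(\log(2nH))$ times each of the $H$ budgets.

*Proof.* See Appendix D. ∎

A logarithmic excess cannot be avoided efficiently. With only a sampling budget, finding any admissible placement is the set cover problem, which is NP-hard to approximate within $o(\log n)$ [20]. Our two size conditions can be met by taking two disjoint copies of a set cover instance and repeating its elements.

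**Summary of methodology:** Algorithm 2 chooses the devices and the offloading, and Algorithm 1 trains. In the regime of Corollary 1, and apart from the $k_0$ warm-up iterations, the number of rounds is within $O(\sqrt{\log(2N)})$ of the best worst-case guarantee of any algorithm on any placement feasible for $(\mathcal P)$.

## V. Evaluation on Network Families

We evaluate the bounds analytically in three settings. In each, the factor $\sqrt{\log S}$ disappears.

**Corollary 2 (Replication).** Suppose no device stores more than half of the data and $\sum_j|\mathcal D_j|\le rn$. Then $\sigma\ge1/(2\sqrt r)$, and Theorem 2 holds with $\Lambda=C\sqrt r$. Conversely, if $r$ is an integer with $3\le r\le S/2$ and $S$ divides $n$, some such placement has $\sigma\le2/\sqrt r$.

For $\kappa\ge Cr$, the best $r$-fold placement therefore takes $\Theta(\sqrt{\kappa/r}\log(1/\varepsilon))$ rounds, up to an additive $O(\log\log r)$.

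**Corollary 3 (Random trust graphs).** Let all devices be sampled and own equally many datapoints. Let $G$ be an Erdős–Rényi graph with edge probability $p$, where $C\log N/N\le p\le1/4$. With probability $1-o(1)$, the full placement has $\sigma=\Theta(1/\sqrt{Np})$, and Theorem 2 holds with $\Lambda=C\sqrt{Np}$.

**Corollary 4 (Proximity graphs).** Suppose there are two sets of $\pi n$ datapoints each, for some fraction $\pi>0$, such that no device stores data from both. Then $\sigma\ge\sqrt{2\pi}$, and Theorem 2 holds with $\Lambda=C/\sqrt\pi$.

*Proofs.* See Appendix E. ∎

The last two corollaries establish the round complexities stated in Sec. I-B. They also bear on how cooperative FedL is evaluated. The simulations of [1] use Erdős–Rényi topologies, which are optimal for their degree up to a constant factor. When links are determined by short radio range in a large deployment, the worst-case gain is bounded regardless of degree.

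## VI. Conclusion and Future Work

We showed that one semidefinite parameter determines, up to a factor $O(\sqrt{\log S})$ and a short warm-up, how many rounds FedL needs under any sampling and offloading configuration. We also showed how to optimize this parameter under general budgets.

We do not know whether the factor $\sqrt{\log S}$ can be removed for every placement. Our lower bound concerns the high-dimensional oracle model and uses non-quadratic losses, so quadratics may be easier. Problem $(\mathcal P)$ protects against the worst losses for a fixed placement. Under tight storage budgets, a random placement can do better against losses fixed in advance [9], although it cannot beat the lower bound for the full placement. Nonconvex losses remain open.

## Appendix A: Proof of Proposition 1

**(a)** For any certificate and any feasible $(W,t)$, use $\operatorname{avg}_i\xi_i=0$, Cauchy–Schwarz and (2):
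$$\tau\le\operatorname{avg}_i\Big\langle\xi_i,\sum_j(W_{ij}-b_j)z_j\Big\rangle\le\Big(\sum_jt_j\Big)^{1/2}.$$

For the converse, semidefinite duality gives
$$\sigma^2=\min_W\ \max_{Z\succeq0,\ Z_{jj}=1}\langle\operatorname{Cov}(W),Z\rangle.$$
The objective is convex in $W$ and linear in $Z$, on compact convex sets, so there is a saddle point $(W,Z)$. Write $Z$ as the Gram matrix of unit vectors $z_j$. Put $m_i=\sum_jW_{ij}z_j$ and $\bar m=\operatorname{avg}_im_i$, so that $\sigma^2=\operatorname{avg}_i\|m_i-\bar m\|^2$.

Optimality in row $i$ of $W$ gives $\langle m_i-\bar m,z_j-m_i\rangle\ge0$ whenever $i\sim j$. Hence $\xi_i=(m_i-\bar m)/\sigma$ gives a certificate of value at least $\operatorname{avg}_i\langle\xi_i,m_i\rangle=\sigma$.

**(b)** Take a certificate of value $\sigma$. Let $b$ be the mean row of $\hat W$, and put
$$\bar z=\frac{\sum_jb_jz_j}{\sum_jb_j},\qquad e_i=\sum_j\hat W_{ij}(z_j-\bar z).$$
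The $e_i$ have mean zero and $\|z_j-\bar z\|\le2$, so $\operatorname{avg}_i\|e_i\|^2\le4\sum_jt_j$. Since row $i$ has sum at least $1/2$,
$$\min_{j\sim i}\langle\xi_i,z_j\rangle\le\langle\xi_i,\bar z\rangle+2\|\xi_i\|\|e_i\|.$$
Averaging over $i$ gives $\sigma\le4(\sum_jt_j)^{1/2}$. ∎

## Appendix B: Proof of Theorem 1

We use the following standard inequality for convex $L$-smooth $g$ [18, Thm. 2.1.5]:
$$g(x')\ge g(x)+\langle\nabla g(x),x'-x\rangle+\tfrac1{2L}\|\nabla g(x')-\nabla g(x)\|^2.\tag{7}$$

Fix iteration $k$, condition on the past, and write $\bar x=x^{k+1}$. Define
$$\ell_i(x)=f_i(x)-f_i(x^k)-\langle\nabla f_i(x^k),x-x^k\rangle,$$
$$g_i(x)=F(x^k)+\langle\nabla F(x^k),x-x^k\rangle+\ell_i(x).$$
Then $\operatorname{avg}_ig_i=F$, $g_i(x^k)=F(x^k)$ and $\nabla\ell_i(x^k)=0$.

For a quantity $h$ indexed by $(i,j)$, let
$$\mathsf M[h]=\sum_jb_j\mathbb E_{i\sim P_j}h=\operatorname{avg}_i\sum_jW_{ij}h.$$
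Define $\hat{\mathsf M}$ in the same way with $\hat P_j$ in place of $P_j$. Put
$$P^2=\mathbb E\,\mathsf M\|\nabla\ell_i(x_j)\|^2,\qquad\hat P^2=\mathbb E\,\hat{\mathsf M}\|\nabla\ell_i(x_j)\|^2,$$
$$Q^2=\mathbb E\,\mathsf M\|\nabla\ell_i(x_j)-\nabla\ell_i(\bar x)\|^2,\qquad V^2=\mathbb E\sum_jq_j\|x_j-y\|^2.$$

**Step 1: Local optimality.** The definition of $x_j$ gives $b_j\mathbb E_{i\sim\hat P_j}\nabla g_i(x_j)=\lambda_j(y-x_j)$.

Expand $g_i$ around $x_j$, using (7) for the value at $x^k$ and strong convexity for the value at $x^\star$. Weight the two inequalities by $\beta$ and $1-\beta$, and apply $\mathbb E\hat{\mathsf M}$. We have $\mathbb E\hat{\mathsf M}[g_i(x^\star)]=F^\star$ and $\beta x^k+(1-\beta)x^\star-y=(1-\beta)(x^\star-v^k)$. With Jensen's inequality for the term in $\mu$, we obtain
$$\begin{aligned}\beta F(x^k)+(1-\beta)F^\star\ \ge\ &\mathbb E\hat{\mathsf M}[g_i(x_j)]+\frac{\beta\hat P^2}{2L}+\frac{4LV^2}\beta\\&+(1-\beta)\,\mathbb E\Big[\langle\Gamma,x^\star-v^k\rangle+\frac\mu2\|x^\star-\bar x\|^2\Big].\end{aligned}\tag{8}$$

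**Step 2: Overlap.** Expand $g_i(x_j)$ around $\bar x$ by (7), and apply $\mathsf M$. Since $\mathsf M[x_j-\bar x]=0$, the linear term equals
$$\operatorname{avg}_i\Big\langle\nabla\ell_i(\bar x),\ \sum_j(W_{ij}-b_j)(x_j-y)\Big\rangle.$$
By the triangle inequality, $\mathbb E\operatorname{avg}_i\|\nabla\ell_i(\bar x)\|^2\le(P+Q)^2$. By (2), the linear term therefore has expectation at least $-(P+Q)V$. Hence
$$\mathbb E\mathsf M[g_i(x_j)]\ge\mathbb EF(\bar x)-(P+Q)V+\frac{Q^2}{2L}\ge\mathbb EF(\bar x)-PV-\frac{LV^2}2.\tag{9}$$

**Step 3: Batches.** We claim that
$$P\le\tfrac76\hat P,\qquad\mathbb E(\mathsf M-\hat{\mathsf M})[g_i(x_j)]\le\frac{\beta\hat P^2}{4L}.\tag{10}$$
This is immediate in exact mode.

In batch mode, replace the first draw $I$ of device $j$ by an independent draw $I'$, and let $x_j'$ be the new solution. The two local objectives share a $\lambda_j$-strongly convex part. Its gradient is $-\frac{b_j}m\nabla\ell_I(x_j)$ at $x_j$, and $-\frac{b_j}m\nabla\ell_{I'}(x_j')$ at $x_j'$. Since $b_j/(m\lambda_j)\le\beta/(12L)$,
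$$\big(\mathbb E\|x_j-x_j'\|^2\big)^{1/2}\le\frac{\beta}{6L}\,p_j,\qquad\text{where }p_j^2=\mathbb E\|\nabla\ell_I(x_j)\|^2.$$
Smoothness now gives
$$\mathbb E\|\nabla\ell_I(x_j')\|^2\le\big(\tfrac76p_j\big)^2,\qquad\mathbb E\big[\ell_I(x_j')-\ell_I(x_j)\big]\le\Big(\frac\beta6+\frac{\beta^2}{72}\Big)\frac{p_j^2}L .$$
The point $x_j'$ has the law of $x_j$ and is independent of $I$. So the terms at $x_j'$ are expected averages under $P_j$, while by symmetry the terms at $x_j$ are expected averages under $\hat P_j$. Summing with weights $b_j$ proves (10), because $g_i-\ell_i$ does not depend on $i$.

**Step 4: Acceleration.** Completing the square in $\hat P$ shows that
$$\frac{\beta\hat P^2}{4L}-\frac76\hat PV-\frac{LV^2}2+\frac{2LV^2}\beta\ge0.$$
Also $\sum_j\lambda_j\le8\sigma^2L/\beta$, so Cauchy–Schwarz gives $2LV^2/\beta\ge\beta\,\mathbb E\|\Gamma\|^2/(16\sigma^2L)$.

Combine these two facts with (8)–(10) and multiply by $A_{k+1}$. Using $A_k/(16\sigma^2L)=a^2/(2B_k)$, we get
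$$A_k\big(F(x^k)-F^\star\big)+\frac{B_k}2\|x^\star-v^k\|^2\ge\mathbb E\Big[A_{k+1}\big(F(\bar x)-F^\star\big)+\psi(x^\star)\Big],$$
where
$$\psi(v)=\frac{B_k}2\Big\|v-v^k+\frac a{B_k}\Gamma\Big\|^2+\frac{\mu a}2\|v-\bar x\|^2.$$
This quadratic is nonnegative and is minimized at $v^{k+1}$. Hence $\psi(x^\star)\ge\frac{B_{k+1}}2\|x^\star-v^{k+1}\|^2$. The potential on the left is therefore nonincreasing in expectation. It starts at no more than $D^2$, so
$$\mathbb EF(x^k)-F^\star\le D^2/A_k.$$

Put $\alpha_k=8\sigma^2LA_k$. Then $\alpha_0\ge\sigma^2$ and $\alpha_{k+1}\ge\alpha_k+\sqrt{\alpha_k}$, which gives $\alpha_{k_0}\ge(\sigma^2)^{2^{-k_0}}\ge1/2$. From then on $\sqrt{\alpha_k}$ grows by at least $1/3$ per iteration. Thus $\sqrt{\alpha_k}\ge(k-k_0+2)/3$, which proves the first claim.

If $\mu>0$, it follows that $A_k\ge1/\mu$ once $k\ge k_0+9\sigma\sqrt\kappa$. Moreover $B_k\ge\mu A_k$, so $A_{k+1}\ge\big(1+1/(\sigma\sqrt{8\kappa})\big)A_k$. This proves the second claim. ∎

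## Appendix C: Proof of Theorem 2

### 1) A link that no device can cross

A *link* consists of a finite set $\Omega$ with positive weights $\nu$ summing to one, subsets $\Omega_{\rm in}$ and $\Omega_{\rm out}$, and a set of arcs $\mathcal A_i\subseteq\Omega^2$ for each datapoint $i$.

Give triples $(a,u,b)\in\mathbb R\times\mathbb R^\Omega\times\mathbb R$ the squared norm $a^2+\sum_\omega\nu(\omega)u(\omega)^2+b^2$. For $\theta\in(0,1]$, let $\mathcal K_i$ be the cone of nonnegative triples satisfying
$$u\ge a\text{ on }\Omega_{\rm in},\qquad u(\omega')\ge u(\omega)\text{ for }(\omega,\omega')\in\mathcal A_i,\qquad b\ge\theta u\text{ on }\Omega_{\rm out}.$$

For $\Lambda\ge1$, we call the link a *$\Lambda$-link* if it has two properties.

- **(L1)** For each device $j$ there is a set $U_j$ with $\Omega_{\rm in}\subseteq U_j\subseteq\Omega\setminus\Omega_{\rm out}$, such that no arc of $\mathcal A_i$ leaves $U_j$ when $i\sim j$.
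- **(L2)** For every $\theta$ and every triple, $\theta a-b\le\Lambda\operatorname{rms}_i\operatorname{dist}\big((a,u,b),\mathcal K_i\big)$.

**Lemma 1.** Take a certificate in $\mathbb R^k$ of value $\tau>0$, and write $|g|_\xi=\operatorname{rms}_i\langle\xi_i,g\rangle$. Let $\gamma$ be a compactly supported $C^1$ probability density on $\mathbb R^k$ with $\int|\nabla\gamma|_\xi\le4$. Suppose that $\max_j|\langle z_j,g\rangle|\le\rho$ on its support, where $\rho\ge1$. Then an $(80\rho/\tau)$-link exists.

*Proof.* Choose a $C^1$ function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-2\rho,2\rho]$, vanishes outside $[-3\rho,3\rho]$, and is monotone on each side. For $(t,g)\in\mathbb R\times\mathbb R^k$, put
$$\Phi(t,g)=\phi(t)\gamma(g),\qquad h_j(t,g)=t+\langle z_j,g\rangle.$$

Assign to datapoint $i$ the direction $v_i=(\tau_i,-\xi_i)$, where $\tau_i=\min_{j\sim i}\langle\xi_i,z_j\rangle$. Since $|\tau_i|\le\|\xi_i\|$, we have $\int\operatorname{rms}_i\partial_{v_i}\Phi\le2+24\rho$.

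Perturb the $\xi_i$ slightly to rational vectors with sum zero, and round the resulting $\tau_i$ slightly down to rationals. The $v_i$ are then rational and satisfy
$$h_j(v_i)\le0\ \text{ for }i\sim j,\qquad\operatorname{avg}_iv_i=(\bar\tau,0)\ \text{ with }\bar\tau\ge\frac\tau2,\qquad\int\operatorname{rms}_i\partial_{v_i}\Phi\le27\rho.\tag{11}$$

Let $J$ be a common denominator of their coordinates. We work on the lattice $(\eta/J)\mathbb Z^{1+k}$, for a small $\eta>0$. Put $o_0=0$ and $o_i=\eta(v_1+\dots+v_i)$, and define
$$e_i(\omega)=\Phi(\omega-o_i)-\Phi(\omega-o_{i-1}).$$
The sum $e=\sum_ie_i$ telescopes:
$$e(t,g)=\big(\phi(t-\eta n\bar\tau)-\phi(t)\big)\gamma(g).$$

Let $\Omega$ consist of the lattice points $\omega$ with $\Phi(\omega-o_i)\ne0$ for some $0\le i\le n$. Let $\mathcal A_i$ contain all pairs $(\omega,\omega+\eta v_i)$ in $\Omega^2$. Set $\Omega_{\rm in}=\{e<0\}$ and $\Omega_{\rm out}=\{e>0\}$.

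*Property (L1).* On $\Omega_{\rm in}$ we have $t<-2\rho+\eta n\bar\tau$, and on $\Omega_{\rm out}$ we have $t>2\rho$. On both sets $|\langle z_j,g\rangle|\le\rho$. For small $\eta$, the sets $U_j=\{\omega\in\Omega:h_j(\omega)\le0\}$ therefore satisfy (L1), by (11).

*Property (L2).* Put $Y=\sum_\omega\operatorname{rms}_ie_i(\omega)$ and $Z=\sum_\omega e(\omega)_+$. Since $\sum_\omega e(\omega)=0$, the negative part of $e$ also has mass $Z$.

As $\eta\to0$, we have $e_i/\eta\to-\partial_{v_i}\Phi$ uniformly. By convergence of Riemann sums, $nY/Z$ tends to $\bar\tau^{-1}\int\operatorname{rms}_i\partial_{v_i}\Phi\le54\rho/\tau$. Fix $\eta$ small enough that $\sqrt2\,nY/Z\le78\rho/\tau$. Define
$$\nu(\omega)=\frac{\operatorname{rms}_ie_i(\omega)}{2Y}+\frac1{2|\Omega|},\qquad\text{so that}\qquad\operatorname{avg}_i\sum_\omega\frac{e_i(\omega)^2}{\nu(\omega)}\le2Y^2.$$

Let $(a_i,u_i,b_i)$ be the projection of $(a,u,b)$ on $\mathcal K_i$. Let $(\bar a,\bar u,\bar b)$ be the mean of these projections, and let $\delta$ be the root mean square distance in (L2). Monotonicity along $\mathcal A_i$ gives
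$$\sum_\omega e_i(\omega)u_i(\omega)=\sum_\omega\Phi(\omega-o_{i-1})\big(u_i(\omega+\eta v_i)-u_i(\omega)\big)\ge0.$$
Also $\operatorname{rms}_i\|u_i-\bar u\|\le\operatorname{rms}_i\|u_i-u\|\le\delta$. By Cauchy–Schwarz,
$$\sum_\omega e\,\bar u\ \ge\ \sum_i\sum_\omega e_i\,(\bar u-u_i)\ \ge\ -\sqrt2\,nY\delta.$$
On the other hand, $\bar u\ge\bar a$ on $\Omega_{\rm in}$ and $\theta\bar u\le\bar b$ on $\Omega_{\rm out}$, so $\theta\sum_\omega e\,\bar u\le Z(\bar b-\theta\bar a)$. Hence $\theta\bar a-\bar b\le78\rho\delta/\tau$. Finally, $|a-\bar a|\le\delta$, $|b-\bar b|\le\delta$ and $\rho/\tau\ge1$, which gives (L2). ∎

**Lemma 2.** Every placement has a $\Lambda$-link with $\Lambda=C\sqrt{\log(2S)}/\sigma$.

*Proof.* Take a certificate of value $\sigma$. After projecting the $\xi_i$, we may assume that the $z_j$ span the space. Put $\rho_0=\sqrt{2\ln(4S)}$, and let $\chi(g)$ be $\rho_0+1-\max_j|\langle z_j,g\rangle|$ clipped to $[0,1]$. This function is $1$-Lipschitz and compactly supported.

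Let $\gamma_0$ be the standard Gaussian density. A union bound gives $\int\gamma_0\chi\ge1/2$. Moreover,
$$\int|\nabla(\gamma_0\chi)|_\xi\le\int\gamma_0(g)\big(|g|_\xi+1\big)\,dg\le2.$$
Normalize $\gamma_0\chi$ and convolve it with a smooth density supported in the unit ball. By convexity, convolution does not increase $\int|\nabla\cdot|_\xi$. Lemma 1 applies with $\rho=\rho_0+2$. ∎

The rest of the proof uses only the existence of a $\Lambda$-link.

### 2) The losses

Take $T\ge R$. Form a set $\mathcal V$ of nodes, consisting of junctions $0,\dots,T$ of weight $\nu=1$ and copies $\Omega_1,\dots,\Omega_T$ of $\Omega$. Choose uniformly random orthonormal vectors $(w_\omega)_{\omega\in\mathcal V}$ in $\mathbb R^d$, and define coordinates
$$x(\omega)=\langle x,w_\omega\rangle/\sqrt{\nu(\omega)}.$$
*Block $k$* of $x$ is the triple $\big(x(k-1),x|_{\Omega_k},x(k)\big)$.

Each constraint of $\mathcal K_i$ on a block is either a sign constraint $x(\omega)\ge0$ or an arc constraint $x(\omega')\ge\theta'x(\omega)$, where $\theta'\in\{\theta,1\}$. We call $\omega$ the *tail* of the arc constraint. For a slack $s>0$, relax the constraints to
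$$x(\omega)\ge-s,\qquad x(\omega')\ge\theta'x(\omega)-2s.$$

Let $\mathcal C_i^1$ be the set defined by the relaxed constraints of the odd blocks. Let $\mathcal C_i^0$ be defined by those of the even blocks, together with $x(0)\ge1$. Intersect both sets with the ball $\|x\|\le B$. With $L_0=(L-\mu)/2$, put
$$f_i(x)=\frac{L_0}2\Big(\operatorname{dist}^2(x,\mathcal C_i^0)+\operatorname{dist}^2(x,\mathcal C_i^1)\Big)+\frac\mu2\|x\|^2.$$
These losses are $L$-smooth and $\mu$-strongly convex. We will choose $s$ small, then $B$ large, and then $d$ large.

### 3) Each round reveals at most one link

**Lemma 3.** For large $d$, with probability at least $1/2$, either $\|\hat x\|>2B$, or $|\hat x(k)|<s$ for all junctions $k\ge R$.

*Proof.* For round $k$ and device $j$, let $U$ consist of the junctions $0,\dots,k-1$, the sets $\Omega_1,\dots,\Omega_{k-1}$, and the copy of $U_j$ in $\Omega_k$. This set contains the corresponding sets of all devices in all earlier rounds. Let $f_i^U$ be obtained from $f_i$ by deleting every sign and arc constraint that involves a node outside $U$. It depends only on $(w_\omega)_{\omega\in U}$.

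Let $i\sim j$. Suppose a point $p$ lies in one of the two enlarged sets defining $f_i^U$, and that $|p(\omega)|<s$ for all $\omega\notin U$. We claim that $p$ lies in the original set. The deleted sign constraints clearly hold. By (L1), each deleted arc constraint has its tail $\omega$ outside $U$, so
$$p(\omega')\ge-s\ge\theta'p(\omega)-2s.$$
Consequently, if both projections of $x$ on the enlarged sets are of this kind, then $f_i=f_i^U$ near $x$, by continuity of projections.

Consider the *ideal run*, in which device $j$ in round $k$ is answered using the losses $f_i^U$. For a gradient call, let $x$ be the query. For a proximal call, let $x$ be the answer. Let $p$ be any projection of $x$ on an enlarged set for some $i\sim j$.

Then $\|p\|\le B$, and $p$ is determined by the algorithm's random seed and $(w_\omega)_{\omega\in U}$. Given these, each remaining $w_\omega$ is uniform on the unit sphere of a subspace of dimension at least $d-|\mathcal V|$. Thus, for $\omega\notin U$,
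$$\Pr\big(|p(\omega)|\ge s\big)\le\frac{B^2}{s^2\nu(\omega)(d-|\mathcal V|)}.$$
The ideal output is determined by the seed and the vectors of the nodes preceding junction $R$. So the same estimate, with $2B$ in place of $B$, applies to $\hat x\,\mathbf 1\{\|\hat x\|\le2B\}$ at junctions $k\ge R$.

The number of these events does not depend on $d$. For large $d$, with probability at least $1/2$ none of them occurs. In that case every ideal answer is also the true answer. For proximal calls this holds because a local minimizer of a convex function is global. By induction on the calls, the true and ideal runs coincide. ∎

### 4) Accuracy requires many links

Let $F_s$ be the global loss with the balls removed, so that $F\ge F_s$. Blocks of equal parity use disjoint coordinates. Therefore
$$F_0(x)=\frac{L_0}2\sum_{k=0}^T\delta_k^2+\frac\mu2\|x\|^2,$$
where $\delta_0=(1-x(0))_+$ and $\delta_k$ is the root mean square distance of block $k$ from the cones $\mathcal K_i$. By (L2),
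$$x(k)\ge\theta x(k-1)-\Lambda\delta_k.\tag{12}$$

Hoffman's bound [22] states that a nonempty polyhedron $\{x:Ax\le b\}$ depends Lipschitz-continuously on $b$ in Hausdorff distance. So the distances in $F_s$ converge uniformly to those in $F_0$ as $s\to0$, at a rate independent of $d$.

**The case $\mu=0$.** Take $\theta=1$, $T=R$ and $B\ge\sqrt{2R+1}$. The vector with all coordinates equal to $1$ has loss zero and squared norm $2R+1$.

If $x(R)\le1/2$, then (12) gives $\sum_k\delta_k\ge1/(2\Lambda)$. Hence $F_0(x)\ge L/(16\Lambda^2(R+1))$. For small $s$, all such $x$ satisfy
$$F(x)\ge\frac{L}{32\Lambda^2(R+1)}.$$
This also holds when $\|x\|>2B$, because of the balls. Lemma 3 gives the claim with $D^2=2R+1$.

**The case $\mu>0$.** Put $M=\lfloor\sqrt{L_0/(2\mu)}/(8\Lambda)\rfloor$. The hypothesis on $\kappa$ gives $M\ge2$ and $M\ge c\sqrt\kappa/\Lambda$. Take $\theta=1-1/M$ and $T=R+M$.

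Let $x$ minimize $F_0$, and suppose $x(k)\ge0$. Replace all later coordinates by a geometric tail, which equals $\theta^{l-1-k}x(k)$ on $\Omega_l$ and $\theta^{l-k}x(k)$ at junction $l$. This makes $\delta_l=0$ for $l>k$ and leaves the earlier terms unchanged. The tail's regularization cost is at most $\mu Mx(k)^2$. By optimality of $x$,
$$\frac{L_0}2\sum_{l>k}\delta_l^2\le\mu Mx(k)^2.$$
Iterating (12) and using $\theta^M\ge1/4$, we get for $0\le l\le\min\{M,T-k\}$
$$x(k+l)\ge\Big(\frac14-\Lambda M\sqrt{2\mu/L_0}\Big)x(k)\ge\frac{x(k)}8.$$

The geometric tail starting from $x(0)=1$ shows that $F_0(x)\le2\mu M$. Hence $\|x\|^2\le4M$ and $\delta_0^2\le4\mu M/L_0\le1/4$, so $x(0)\ge1/2$. Every junction therefore satisfies
$$x(k)\ge\varrho:=\tfrac12\,8^{-R/M-2}.$$

As $s\to0$, the minimizer $x^\star$ of $F_s$ converges to $x$, by strong convexity. Choose $s\le\varrho/4$ small enough that $x^\star(k)\ge\varrho/2$ at all junctions and $\|x^\star\|^2\le5M$. Choose $B$ larger than the norms of $x^\star$ and of its projections on the polyhedra. Then $F(x^\star)=F_s(x^\star)$, so $x^\star$ minimizes $F$.

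In either alternative of Lemma 3, $\|\hat x-x^\star\|^2\ge\varrho^2\|x^\star\|^2/80$. Strong convexity gives the claim with $D=\|x^\star\|$.

In both cases, the rescaling $f_i\mapsto\lambda^2f_i(\cdot/\lambda)$ yields any prescribed $D$. Averaging over the random vectors $w_\omega$ yields a fixed hard instance. ∎

## Appendix D: Proof of Theorem 3

We use two standard concentration results.

- **Matrix Chernoff** [23, Thm. 1.1]. Suppose independent positive semidefinite $n\times n$ matrices have norms at most $b$, and their expected sum is $\preceq I$. Then the sum has norm at most $6$, except with probability $n2^{-6/b}$.
- **Independent entries** [24, Cor. 3.12 and Rem. 3.13]. Suppose a matrix with at most $m$ rows and columns has centered entries bounded by $b$, which are independent (up to symmetry, if it is symmetric). Suppose all row and column sums of variances are at most $v$. Then its norm is at most $C\big(\sqrt v+b\sqrt{\log(2m/\delta)}\big)$, except with probability $\delta$.

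**The relaxation has value at most $4\sigma^{\star2}$.** Take an optimal placement and an optimal $(W,t)$ in (1). Column $W_j$ has at most $n/2$ nonzero entries, so $nb_j^2\le\|W_j\|^2/2$. Hence
$$\|W_j\|^2\le2\|\bar W_j\|^2\le2nt_j,\qquad b_j^2\le t_j.\tag{13}$$
Each row of $W$ has squared norm at least $1/N$, so (13) gives $\sigma^{\star2}\ge1/(2N)$. Round each $t_j$ up to an allowed value. The new sum is at most $2\sigma^{\star2}+1/N\le4\sigma^{\star2}$.

Set the $y$ variables to the corresponding indicators. Constraints (3), (6) and the first part of (5) follow from feasibility and (13). Constraint (4) is equivalent to $\operatorname{Cov}(W)\preceq\operatorname{diag}(t)$. Its diagonal entries and (13) give
$$\sum_j\frac{W_{ij}^2}{nt_j}\le2\sum_j\frac{\bar W_{ij}^2+b_j^2}{nt_j}\le2+\frac{2S}n\le4,$$
which is the second part of (5).

**Budgets.** Charge each open copy separately, which can only overestimate the cost. By (6), an open copy has conditional expected cost at most $1$ in budget $h$, and the total expected cost is at most $\ell$. By Chernoff's bound, the expected cost given the open copies is $O(\ell)$, except with probability $e^{-\ell}$.

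Given the open copies, the datapoint costs are independent and at most $1$. A second Chernoff bound shows that the actual cost is $O(\ell)$, except with probability $e^{-\ell}$.

**Coverage.** Form a matrix $\hat W$ with one column per open copy. Its entry is $W_{i\alpha}/(\ell y_{i\alpha})$ if the copy received $i$, and zero otherwise. By (3), each row sum has mean $1$ and is a sum of independent terms in $[0,1/\ell]$. It is at least $1/2$, except with probability $e^{-\ell/8}$.

**Separation.** Give each open copy the weight $\hat t=t_\alpha/\ell$. By Markov's inequality, $\sum\hat t\le40\sigma^{\star2}$ with probability at least $0.9$.

Put $Z=\hat W\operatorname{diag}(n\hat t)^{-1/2}$, and let $Z'$ be its expectation given the open copies. Let $\Pi$ be the centering projection on $\mathbb R^n$.

The columns of $Z'$ are $W_\alpha/(y_\alpha\sqrt{\ell nt_\alpha})$. By (3) and (5), their squared norms are at most $2/\ell$. By (4), $\mathbb E\,\Pi Z'Z'^\top\Pi\preceq I$. Matrix Chernoff gives $\|\Pi Z'\|^2\le6$, except with probability $n2^{-3\ell}$.

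Given the open copies, the entries of $Z-Z'$ are independent, centered and bounded by $\sqrt{2/\ell}$. Their variances are at most $\zeta_{i\alpha}/(\ell y_\alpha)$. By (5), these bounds sum to at most $2/\ell$ in each column.

In each row, their sum over the randomly opened copies has mean at most $4$ and independent terms of size at most $2/\ell$. So all row sums are at most $8$, except with probability $ne^{-c\ell}$. The second concentration result then gives $\|Z-Z'\|\le C$ with probability at least $0.99$.

If the constant in $\ell$ is large enough, all of these events hold together with probability at least $1/2$. Then every datapoint is stored and $\|\Pi Z\|\le C$. The latter says that $\operatorname{Cov}(\hat W)\preceq C^2\operatorname{diag}(\hat t)$. Proposition 1(b) gives $\sigma\le C\sigma^\star$. ∎

## Appendix E: Proofs of Corollaries 2–4

Let $\gamma_1(g)=\frac{15}{16}(1-g^2)_+^2$, and let $\gamma$ be the product of $k$ copies of $\gamma_1$. This is a $C^1$ density supported on $[-1,1]^k$. Under $\gamma$, the coordinates of $\nabla\log\gamma$ are independent, with mean zero and variance $\int\gamma_1'^2/\gamma_1=10$. So every certificate in $\mathbb R^k$ satisfies $\int|\nabla\gamma|_\xi\le\sqrt{10}<4$. Whenever the $z_j$ are signed coordinate vectors, Lemma 1 therefore applies with $\rho=1$, and Theorem 2 holds with $\Lambda=80/\tau$.

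**Corollary 2.** Put $p_j=|\mathcal D_j|/n\le1/2$. Let $z_j$ be the $j$-th coordinate vector of $\mathbb R^S$, and let
$$(\xi_i)_j=\frac{\mathbf 1\{i\sim j\}-p_j}{\sqrt r}.$$
The $\xi_i$ have mean zero, and $\operatorname{avg}_i\|\xi_i\|^2\le\sum_jp_j/r\le1$. The value of this certificate is at least $1/(2\sqrt r)$.

For the converse, [21] provides an $r$-regular bipartite multigraph with $S$ vertices on each side whose biadjacency matrix $A$ has second singular value at most $2\sqrt{r-1}$. Split the data into $S$ equal groups, and store each group on its neighbors in this graph. The allocation induced by $A/r$ has covariance at most $\frac4{rS}I$, so $\sigma^2\le4/r$.

**Corollary 3.** With probability $1-o(1)$, all degrees lie between $Np/2$ and $2Np-1$. Corollary 2 with $r=2Np$ then gives the lower bounds.

Let $A$ be the adjacency matrix. By the second concentration result in Appendix D, $\|A-p\mathbf 1\mathbf 1^\top\|\le C\sqrt{Np}$ with probability $1-o(1)$. Give each datapoint its owner's row of $A/(Np)$. The resulting matrix has row sums at least $1/2$ and covariance at most $\frac C{N^2p}I$. Proposition 1(b) gives $\sigma^2\le C/(Np)$.

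**Corollary 4.** Work in dimension one. Let $\xi_i$ equal $1/\sqrt{2\pi}$ on the first set, $-1/\sqrt{2\pi}$ on the second, and zero elsewhere, where $\pi$ is the fraction in the statement. Let $z_j=1$ if device $j$ stores a point of the first set, and $z_j=-1$ otherwise. This certificate has value $\sqrt{2\pi}$. ∎
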